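# Jacobian Nonsingularity in Linear Symmetric Cone Programming: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kong, Tunçel and Xiu proved that six conditions are equivalent at a Karush-Kuhn-Tucker (KKT) point of a linear program over a symmetric cone. They include the nonsingularity of Clarke's generalized Jacobian of the KKT system, the nonsingularity of its B-subdifferential, primal and dual constraint nondegeneracy, and strong regularity. We give a short proof of the whole theorem under the same assumptions. The proof needs neither a description of the generalized Jacobian of the projection onto the cone nor a second order condition. One inner product splits the kernel of each generalized Jacobian of the KKT system into a primal and a dual part. The derivative of the complementarity identity then relates these parts to the two nondegeneracy conditions.

**Keywords:** Symmetric cone, generalized Jacobian, constraint nondegeneracy, strong regularity, complementarity.

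**AMS Subject Classification:** 90C25, 90C22, 90C31, 49J52

**Abbreviated Title:** A Short Proof of Jacobian Nonsingularity

## 1 Introduction

Let $\mathcal V$ be a Euclidean Jordan algebra and $K$ its cone of squares. A linear operator $\mathcal A:\mathcal V\to\mathbb R^m$ and vectors $b\in\mathbb R^m$, $c\in\mathcal V$ define the *linear symmetric cone program* (SCP)

$$\min\ \langle c,x\rangle\quad\text{s.t.}\quad \mathcal Ax=b,\quad x\in K, \tag{1}$$

and its *dual*

$$\max\ b^Ty\quad\text{s.t.}\quad \mathcal A^*y+s=c,\quad s\in K. \tag{2}$$

Linear, second-order cone and semidefinite programming (SDP) are special cases. A *KKT point* is a triple $(x,y,s)$ with

$$\mathcal Ax=b,\qquad \mathcal A^*y+s=c,\qquad x,s\in K,\qquad \langle x,s\rangle=0. \tag{3}$$

Writing $\Pi$ for the metric projection onto $K$, the KKT points are the zeros of the Lipschitz map

$$H(x,y,s):=\begin{pmatrix}c-\mathcal A^*y-s\\ \mathcal Ax-b\\ x-\Pi(x-s)\end{pmatrix}. \tag{4}$$

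Nonsingularity of the generalized Jacobians of $H$ is the usual hypothesis for fast local convergence of Newton's method on (4). It is related to Robinson's notions of strong regularity [1] and constraint nondegeneracy [2]; see Alizadeh, Haeberly and Overton [3] for nondegeneracy in SDP. Building on Sun [4], Chan and Sun [5] proved that, at a KKT point of a linear SDP, Jacobian nonsingularity, strong regularity, and primal and dual nondegeneracy are equivalent. Kong, Tunçel and Xiu [6] extended this to all symmetric cones. They report that Wang [7] reached essentially the same result independently, using matrix representations of the Lyapunov transformation.

Later work has moved to wider classes of problems. Feng, Ding and Li [8] study individual generalized Jacobians in nonlinear SDP, and [9, 10] treat composite problems through second order conditions. Gfrerer and Outrata [11, 12] characterize the stability of monotone maps and of KKT maps by derivatives of B-subdifferential type. To reach the nondegeneracy conditions from such general criteria, one still has to analyze the relevant second order objects for $K$.

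This paper gives a new proof of the main theorem of [6], stated below as Theorem 3.5. As in [6], the only assumption is that a KKT point is given. The proof rests on two observations.

1. Every $V\in\partial\Pi(z)$ is self-adjoint with spectrum in $[0,1]$. As a result, the nonsingularity of the corresponding Jacobian of $H$ depends on $V$ only through $\ker V$ and $\ker(\mathcal I-V)$.
2. Differentiating $\Pi(z)\circ(\Pi(z)-z)=0$ gives an equation that is *affine in $V$*, so it holds on all of $\partial\Pi(z)$. It confines the two kernels to the subspaces that occur in the nondegeneracy conditions. It also produces two elements of $\partial_B\Pi(z)$, each attaining one of these bounds.

The proof in [6] uses the exact description of $\partial\Pi$ from [13], derivatives of Löwner operators and of eigenvalues, strong semismoothness, the critical cone, and the strong second order sufficient condition. None of these is needed here. Beyond elementary convex analysis, we use the basic structure theory of Euclidean Jordan algebras [14], Moreau's decomposition [15], Rademacher's theorem, and Clarke's inverse function theorem [16]. The last of these serves only to pass from nonsingularity to local invertibility, as it does in [5, 6].

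Several ingredients have earlier sources. The two distinguished Jacobians, their use in deriving nondegeneracy, and the link between strong regularity and the invertibility of $H$ come from [5]. The self-adjointness and spectral bounds for $V$ are in Meng, Sun and Zhao [17]. Linearized complementarity underlies the search direction of [18]. Differentiating a quadratic identity to find $\Pi'$ at a nonsingular matrix appears in Sun and Sun [19] and in Busseti, Moursi and Boyd [20, Appendix B]. Semidefiniteness of $V$ is exploited in [4, 5, 6, 12], and a primal-dual splitting like that of Lemma 3.3 occurs in the analysis of ADMM for strictly complementary SDP [21]. Our contribution is to show that the two observations above suffice for the whole theorem, with no need to determine $\partial\Pi$.

Section 2 proves the three facts about $K$ that we need. Section 3 applies them to the KKT system.

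## 2 Preliminaries

### 2.1 Euclidean Jordan algebras

A *Euclidean Jordan algebra* is a finite-dimensional real inner product space $\mathcal V$ with a commutative bilinear product $\circ$ and an identity $e$, such that

$$x\circ(x^2\circ s)=x^2\circ(x\circ s),\qquad \langle x\circ s,z\rangle=\langle x,s\circ z\rangle\qquad (x,s,z\in\mathcal V).$$

The cone $K=\{z^2:z\in\mathcal V\}$ is closed, convex and self-dual [14, Theorem III.2.1]. We write $\mathcal L(x)$ for the operator $u\mapsto x\circ u$ and $\mathcal I$ for the identity operator. A *Jordan frame* is a family $q_1,\dots,q_r$ of primitive idempotents with sum $e$ and $q_i\circ q_j=0$ for $i\ne j$. Its members lie in $K$ and are mutually orthogonal.

**Theorem 2.1** (Spectral and Peirce decompositions [14, Theorems III.1.2 and IV.2.1]) *Each $z\in\mathcal V$ has the form $z=\sum_i\lambda_iq_i$ with real $\lambda_i$ and a Jordan frame $q_1,\dots,q_r$. Each Jordan frame splits $\mathcal V$ into an orthogonal direct sum of Peirce spaces $J_{ij}$, $i\le j$. The orthogonal projections $P_{ij}$ onto these spaces satisfy*

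$$\mathcal L\Big(\sum_k a_kq_k\Big)=\sum_{i\le j}\frac{a_i+a_j}{2}\,P_{ij}\qquad(a_1,\dots,a_r\in\mathbb R). \tag{5}$$

Since $K$ is self-dual, Moreau's decomposition [15] reads

$$x=\Pi(x-s)\iff x,s\in K\ \text{ and }\ \langle x,s\rangle=0. \tag{6}$$

For $z=\sum_i\lambda_iq_i$ it gives $\Pi(z)=\sum_i\lambda_i^+q_i$ and $\Pi(z)-z=\sum_i\lambda_i^-q_i$, where $t^\pm:=\max\{\pm t,0\}$. Hence

$$\Pi(z)\circ(\Pi(z)-z)=0\qquad(z\in\mathcal V). \tag{7}$$

In particular, taking $z=x-s$ shows that orthogonal elements $x,s\in K$ satisfy $x\circ s=0$.

### 2.2 Generalized Jacobian

Let $F$ be a Lipschitz map of a Euclidean space into itself. Its *B-subdifferential* $\partial_BF(z)$ consists of the limits of $F'(z_k)$ along sequences $z_k\to z$ of points of differentiability. This set is nonempty by Rademacher's theorem, and the graph of $\partial_BF$ is closed by construction. *Clarke's generalized Jacobian* $\partial F(z)$ is the convex hull of $\partial_BF(z)$.

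We call $F$ a *locally Lipschitz homeomorphism near $z$* if it maps an open neighborhood of $z$ bijectively onto an open neighborhood of $F(z)$ with a Lipschitz inverse.

**Theorem 2.2** (Clarke [16]) *If all operators in $\partial F(z)$ are nonsingular, then $F$ is a locally Lipschitz homeomorphism near $z$.*

For the rest of this subsection, fix $z=\sum_i\lambda_iq_i$ and put $x:=\Pi(z)$ and $s:=\Pi(z)-z$.

**Proposition 2.3** *Every $V\in\partial\Pi(z)$ is self-adjoint and satisfies $0\preceq V\preceq\mathcal I$ and*

$$\mathcal L(s)V=\mathcal L(x)(\mathcal I-V). \tag{8}$$

*Consequently,*

$$\ker V\subseteq\ker\mathcal L(x),\qquad \ker(\mathcal I-V)\subseteq\ker\mathcal L(s). \tag{9}$$

**Proof.** Suppose first that $\Pi$ is differentiable at $z$ and $V=\Pi'(z)$. The maps $\Pi$ and $\mathcal I-\Pi$ are the gradients of the convex functions $\frac12\operatorname{dist}(\cdot,-K)^2$ and $\frac12\operatorname{dist}(\cdot,K)^2$. Thus $V$ and $\mathcal I-V$ are Hessians of convex functions, hence self-adjoint and positive semidefinite. Differentiating (7) in a direction $d$ gives

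$$(Vd)\circ s+x\circ(Vd-d)=0,$$

which is (8).

These properties pass to limits, because $x$ and $s$ depend continuously on $z$. For fixed $z$ they also pass to convex combinations. They therefore hold on $\partial\Pi(z)$. To get (9), apply (8) to a vector $d$ with $Vd=0$ or with $Vd=d$. $\square$

Next we show that each inclusion in (9) can be an equality. Define $V^0$ and $V^{\mathcal I}$ by the expression

$$\sum_{i\le j}\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|}\,P_{ij}, \tag{10}$$

reading $0/0$ as $0$ for $V^0$ and as $1$ for $V^{\mathcal I}$. These are the operators of the same names in [6]. Indeed, the coefficient is $\lambda_i/(\lambda_i-\lambda_j)$ if $\lambda_i>0>\lambda_j$. When $\lambda_i,\lambda_j$ are not both zero, it is $1$ if both are nonnegative and $0$ if both are nonpositive.

**Proposition 2.4** *The operators $V^0$ and $V^{\mathcal I}$ belong to $\partial_B\Pi(z)$, and*

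$$\ker V^0=\ker\mathcal L(x),\qquad\ker(\mathcal I-V^{\mathcal I})=\ker\mathcal L(s).$$

**Proof.** Equation (8) can be written as $\mathcal L(x+s)V=\mathcal L(x)$. Apply it at the point $z+te=\sum_i(\lambda_i+t)q_i$, with $t\neq0$ so small that no $\lambda_i+t$ vanishes. By (5), its only solution is

$$V_t=\sum_{i\le j}\frac{(\lambda_i+t)^++(\lambda_j+t)^+}{|\lambda_i+t|+|\lambda_j+t|}\,P_{ij}.$$

The nonempty set $\partial_B\Pi(z+te)$ therefore equals $\{V_t\}$. Now $V_t\to V^0$ as $t\uparrow0$ and $V_t\to V^{\mathcal I}$ as $t\downarrow0$. Since the graph of $\partial_B\Pi$ is closed, both limits lie in $\partial_B\Pi(z)$.

By (5) and (10), $\ker V^0$ and $\ker\mathcal L(x)$ both equal the sum of the $J_{ij}$ with $\lambda_i,\lambda_j\le0$. Likewise, $\ker(\mathcal I-V^{\mathcal I})$ and $\ker\mathcal L(s)$ both equal the sum of the $J_{ij}$ with $\lambda_i,\lambda_j\ge0$. $\square$

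### 2.3 The Tangent Cone

By self-duality, the normal cone to $K$ at $x\in K$ is

$$\mathcal N_K(x)=-(K\cap x^\perp), \tag{11}$$

and we set $\mathcal N_K(x):=\emptyset$ for $x\notin K$. The tangent cone $\mathcal T_K(x)$ is the polar of $\mathcal N_K(x)$, and $\operatorname{lin}\mathcal T_K(x)$ denotes the largest subspace it contains. The next statement is a coordinate-free form of the description of this subspace in [6, Section 2.3].

**Proposition 2.5** *For $x\in K$, we have $(\operatorname{lin}\mathcal T_K(x))^\perp=\ker\mathcal L(x)$.*

**Proof.** By (11) and polarity, the left side is the span of $K\cap x^\perp$. This span lies in $\ker\mathcal L(x)$ by the sentence following (7). Conversely, suppose $x\circ u=0$, and let $u=\sum_i\mu_ip_i$ be a spectral decomposition. Then

$$0=\langle x\circ u,u\rangle=\langle x,u^2\rangle=\sum_i\mu_i^2\langle x,p_i\rangle .$$

Every term is nonnegative, so $p_i\in K\cap x^\perp$ whenever $\mu_i\ne0$. Hence $u$ lies in the span. $\square$

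## 3 The Main Result

Fix a KKT point $\bar w=(\bar x,\bar y,\bar s)$ and let $\bar z:=\bar x-\bar s$. By (6), $\bar x=\Pi(\bar z)$ and $\bar s=\Pi(\bar z)-\bar z$, so Section 2.2 applies with $(z,x,s)=(\bar z,\bar x,\bar s)$. For a linear operator $V$ on $\mathcal V$, set

$$W(V):=\begin{pmatrix}0&-\mathcal A^*&-\mathcal I\\ \mathcal A&0&0\\ \mathcal I-V&0&V\end{pmatrix}.$$

The map $H$ is differentiable at $(x,y,s)$ exactly when $\Pi$ is differentiable at $x-s$, and its derivative is then $W(\Pi'(x-s))$. Every sequence $z_k\to\bar z$ arises from the points $(\bar s+z_k,\bar y,\bar s)\to\bar w$, and $V\mapsto W(V)$ is affine and injective. Hence

$$\partial_BH(\bar w)=W(\partial_B\Pi(\bar z)),\qquad\partial H(\bar w)=W(\partial\Pi(\bar z)). \tag{12}$$

Put $W^0:=W(V^0)$ and $W^{\mathcal I}:=W(V^{\mathcal I})$. This pair is denoted $\operatorname{ex}(\partial_BH(\bar w))$ in [6].

**Definition 3.1** *Primal constraint nondegeneracy at $\bar x$ and dual constraint nondegeneracy at $(\bar y,\bar s)$ are, respectively, the conditions*

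$$\mathcal A\,\operatorname{lin}\mathcal T_K(\bar x)=\mathbb R^m,\qquad \mathcal A^*\mathbb R^m+\operatorname{lin}\mathcal T_K(\bar s)=\mathcal V. \tag{13}$$

Taking orthogonal complements and using Proposition 2.5, we see that they are respectively equivalent to

$$\ker(\mathcal L(\bar x)\mathcal A^*)=\{0\},\qquad\ker\mathcal A\cap\ker\mathcal L(\bar s)=\{0\}. \tag{14}$$

By (11), the KKT conditions also take the form of the generalized equation

$$0\in G(x,y,s):=\begin{pmatrix}c-\mathcal A^*y-s\\ \mathcal Ax-b\\ x\end{pmatrix}+\begin{pmatrix}\{0\}\\ \{0\}\\ \mathcal N_K(s)\end{pmatrix}. \tag{15}$$

**Definition 3.2** *The point $\bar w$ is a strongly regular solution of (15) if there are neighborhoods $B$ of $0$ and $U$ of $\bar w$ such that, for each $\zeta\in B$, the inclusion $\zeta\in G(w)$ has exactly one solution $w\in U$, and this solution is a Lipschitz function of $\zeta$.*

Two lemmas prepare the theorem. The first gives a nonsingularity criterion of the same shape as (14).

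**Lemma 3.3** *Let $V$ be self-adjoint with $0\preceq V\preceq\mathcal I$. Then $W(V)$ is nonsingular if and only if*

$$\ker(V\mathcal A^*)=\{0\},\qquad\ker\mathcal A\cap\ker(\mathcal I-V)=\{0\}. \tag{16}$$

**Proof.** A vector $(x,y,s)$ lies in $\ker W(V)$ exactly when

$$s=-\mathcal A^*y,\qquad\mathcal Ax=0,\qquad(\mathcal I-V)x+Vs=0.$$

The first two equations give $\langle x,s\rangle=0$. Taking the inner product of the third with $x+s$ then gives

$$0=\langle x+s,\,(\mathcal I-V)x+Vs\rangle=\langle x,(\mathcal I-V)x\rangle+\langle s,Vs\rangle .$$

Both $\mathcal I-V$ and $V$ are positive semidefinite, so $(\mathcal I-V)x=0$ and $Vs=0$. Conversely, these two equations imply the third. Therefore

$$\ker W(V)=\{(x,y,-\mathcal A^*y):\ x\in\ker\mathcal A\cap\ker(\mathcal I-V),\ \ y\in\ker(V\mathcal A^*)\},$$

and this space is zero exactly when (16) holds. $\square$

The second lemma is a change of variables; see [5, Lemma 3.4] for SDP.

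**Lemma 3.4** *The point $\bar w$ is a strongly regular solution of (15) if and only if $H$ is a locally Lipschitz homeomorphism near $\bar w$.*

**Proof.** Strong regularity says that, near $(0,\bar w)$, the graph of $G^{-1}$ is the graph of a Lipschitz function defined on a neighborhood of $0$. Since $H$ is Lipschitz, the homeomorphism property says the same about $H^{-1}$.

For $\zeta=(\zeta_1,\zeta_2,\zeta_3)$, put $E\zeta:=(0,0,\zeta_3)$ and $M\zeta:=(\zeta_1-\zeta_3,\zeta_2,\zeta_3)$. By (11) and (6), $\zeta_3\in x+\mathcal N_K(s)$ holds exactly when $x-\zeta_3=\Pi(x-\zeta_3-s)$. Hence

$$\zeta\in G(w)\iff H(w+E\zeta)=M\zeta .$$

The invertible linear map $(\zeta,w)\mapsto(M\zeta,\,w+E\zeta)$ thus carries the graph of $G^{-1}$ onto that of $H^{-1}$, and it fixes $(0,\bar w)$. It carries the graph of a function $\sigma$ onto the graph of $\eta\mapsto\sigma(M^{-1}\eta)+EM^{-1}\eta$, which is Lipschitz if and only if $\sigma$ is. $\square$

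**Theorem 3.5** (Kong, Tunçel and Xiu [6, Theorem 3.9]) *For any KKT point $\bar w=(\bar x,\bar y,\bar s)$ of (1) and (2), the following are equivalent.*

*(a) All operators in $\partial H(\bar w)$ are nonsingular.*

*(b) All operators in $\partial_BH(\bar w)$ are nonsingular.*

*(c) $W^0$ and $W^{\mathcal I}$ are nonsingular.*

*(d) Both constraint nondegeneracy conditions (13) hold.*

*(e) $H$ is a locally Lipschitz homeomorphism near $\bar w$.*

*(f) $\bar w$ is a strongly regular solution of (15).*

*When they hold, $\bar x$ is the only optimal solution of (1), and $(\bar y,\bar s)$ is the only optimal solution of (2).*

**Proof.** Lemma 3.4 gives (e) $\Leftrightarrow$ (f). We prove the other equivalences in a cycle. By Proposition 2.3, Lemma 3.3 applies to every $V\in\partial\Pi(\bar z)$.

(b) $\Rightarrow$ (c). Both operators lie in $\partial_BH(\bar w)$, by Proposition 2.4 and (12).

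(c) $\Rightarrow$ (d). By Proposition 2.4, the first condition in (16) for $V^0$ is the first condition in (14). The second condition in (16) for $V^{\mathcal I}$ is the second condition in (14).

(d) $\Rightarrow$ (a). By the inclusions (9), the conditions (14) imply (16) for every $V\in\partial\Pi(\bar z)$. Now use (12).

(a) $\Rightarrow$ (e). This is Theorem 2.2.

(e) $\Rightarrow$ (b). There is $\kappa>0$ such that $\|H(w)-H(w')\|\ge\kappa\|w-w'\|$ for $w,w'$ near $\bar w$. At nearby points of differentiability we get $\|H'(w)d\|\ge\kappa\|d\|$ for all $d$, and this bound passes to every element of $\partial_BH(\bar w)$.

It remains to prove uniqueness. Feasible solutions of (1) and (2) satisfy $\langle c,x\rangle-b^Ty=\langle x,s\rangle\ge0$, with equality at $\bar w$. The set $H^{-1}(0)$ of KKT points is therefore the product of the primal and dual optimal sets, and so it is convex. By (e), $\bar w$ is an isolated point of this set. Hence it is the only point. $\square$

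## References

[1] Robinson, S.M.: Strongly regular generalized equations. Math. Oper. Res. 5, pp. 43-62 (1980)

[2] Robinson, S.M.: Local structure of feasible sets in nonlinear programming. Part II: Nondegeneracy. Math. Program. Study 22, pp. 217-230 (1984)

[3] Alizadeh, F., Haeberly, J.-P.A., Overton, M.L.: Complementarity and nondegeneracy in semidefinite programming. Math. Program. 77, pp. 111-128 (1997)

[4] Sun, D.: The strong second order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications. Math. Oper. Res. 31, pp. 761-776 (2006)

[5] Chan, Z.X., Sun, D.: Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming. SIAM J. Optim. 19, pp. 370-396 (2008)

[6] Kong, L., Tunçel, L., Xiu, N.: Equivalent conditions for Jacobian nonsingularity in linear symmetric cone programming. J. Optim. Theory Appl. 148, pp. 364-389 (2011). Numbering refers to the preprint revised June 1, 2010.

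[7] Wang, Y.: Perturbation Analysis of Optimization Problems over Symmetric Cones. PhD thesis, Dalian University of Technology, 2008. Cited as described in [6].

[8] Feng, F., Ding, C., Li, X.: A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity. arXiv:2402.13814 (2024)

[9] Tang, P., Wang, C.: Perturbation analysis of a class of composite optimization problems. arXiv:2401.10728 (2024)

[10] Mordukhovich, B.S., Tang, P., Wang, C.: Complete characterizations of well-posedness in parametric composite optimization. arXiv:2512.14124 (2025)

[11] Gfrerer, H., Outrata, J.V.: On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives. J. Math. Anal. Appl. 508, 125895 (2022)

[12] Gfrerer, H., Outrata, J.V.: Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles. arXiv:2602.05684 (2026)

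[13] Kong, L., Tunçel, L., Xiu, N.: Clarke generalized Jacobian of the projection onto symmetric cones. Set-Valued Var. Anal. 17, pp. 135-151 (2009)

[14] Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, New York, 1994.

[15] Moreau, J.-J.: Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. C. R. Acad. Sci. Paris 255, pp. 238-240 (1962)

[16] Clarke, F.H.: On the inverse function theorem. Pacific J. Math. 64, pp. 97-102 (1976)

[17] Meng, F., Sun, D., Zhao, G.: Semismoothness of solutions to generalized equations and the Moreau-Yosida regularization. Math. Program. 104, pp. 561-581 (2005)

[18] Alizadeh, F., Haeberly, J.-P.A., Overton, M.L.: Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. SIAM J. Optim. 8, pp. 746-768 (1998)

[19] Sun, D., Sun, J.: Semismooth matrix-valued functions. Math. Oper. Res. 27, pp. 150-169 (2002)

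[20] Busseti, E., Moursi, W.M., Boyd, S.: Solution refinement at regular points of conic problems. Comput. Optim. Appl. 74, pp. 627-643 (2019)

[21] Kang, S., Jiang, X., Yang, H.: Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity. Math. Program. (2026); arXiv:2503.20142
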